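\documentclass[aps,reprint]{revtex4-1}
\usepackage{amsmath}
\usepackage{amssymb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Jastrow States, Restricted Boltzmann Machines,\\ and a Change of Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Glasser, Pancotti, August, Rodriguez and Cirac proved that a Jastrow wave function of $N$ spins is a Restricted Boltzmann Machine with $N(N-1)/2$ hidden units, and deduced a neural-network description of the lattice Laughlin state. Existing proofs with finite weights solve nonlinear equations and need separate arguments when a pair factor has zeros. We give a proof in which the two columns of each pair factor are simply expanded in a generic basis of $\mathbb{C}^2$. No nonlinear equation appears, and all the exact cases of the theorem follow at once. The method also gives more: for $N\geq 3$ every Jastrow wave function is represented exactly, whatever its zeros, and the magnetization constraint of the Laughlin state fits within the same number of hidden units.
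\end{abstract}

\maketitle

\section{Introduction}

A variational family of many-body wave functions is easier to trust once it is known to contain the standard trial states. For the Restricted Boltzmann Machines (RBM) proposed as quantum states by Carleo and Troyer~\cite{Carleo2017}, a basic result of this kind is due to Glasser \emph{et al.}~\cite{Glasser2018}. They observed that short-range RBM are Entangled Plaquette States (EPS) and that general RBM are String-Bond States (SBS), and they proved that RBM contain the Jastrow wave functions. The first two statements follow by rewriting the definition. The third is the theorem behind their exact description of a chiral topological state, and it is the subject of this paper.

The original proof assigns one hidden unit to each pair of spins and solves four nonlinear equations for its parameters. The shortest proof we know with finite weights extracts an Ising coupling from each pair and reproduces it by inverting a hyperbolic cosine. This is the decoration transformation of statistical mechanics~\cite{Fisher1959}. Versions of it appear in Refs.~\cite{Nomura2017,He2019,Pei2021} and in recent lecture notes~\cite{Bohrdt2026}, and a related construction for the Laughlin state is given in Ref.~\cite{Kaubruegger2018}. A pair factor with a zero has no finite Ising coupling, so it must be treated separately. Clark~\cite{Clark2018} and Pei and Clark~\cite{Pei2021} take another route, in which hidden units are perfect copies of visible spins. They need only $N-1$ hidden units, but perfect copying requires infinite weights, so this route gives a limit of RBM.

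Here we replace the equations, and the separate exact cases, by a choice of basis. We start from the known fact that a hidden unit is a sum of two product states~\cite{Cueto2010,Chen2018,Clark2018,Glasser2018}. In particular, Chen \emph{et al.}~\cite{Chen2018} read off RBM weights from the logarithms of the entries of a rank-two decomposition, which presupposes that these entries are nonzero. Our contribution is the observation that, for a function of two spins, a generic decomposition has this property, and that this alone proves the theorem.

Section~\ref{sec:def} gives the definitions and the statement. Section~\ref{sec:proof} contains the proof and compares it with the earlier ones. Section~\ref{sec:laughlin} treats the Laughlin state, and the Appendix removes the remaining approximation from the theorem.

\section{Jastrow wave functions and Neural-Network States}
\label{sec:def}

We consider $N\geq 2$ spins with configurations $\mathbf{s}=(s_1,\ldots,s_N)\in\{1,-1\}^N$. A wave function is a complex function of $\mathbf{s}$ that is not identically zero. It is a RBM with $M$ hidden units if
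\begin{align}
\psi(\mathbf{s})=C\,e^{\sum_j a_js_j}\prod_{k=1}^{M}\cosh\Big(b_k+\sum_j w_{kj}s_j\Big),
\label{rbm}
\end{align}
with finite complex parameters $a_j,b_k,w_{kj}$ and a normalization $C\neq0$. When expressions of this form are multiplied, their numbers of hidden units add. A Jastrow wave function is a product
\begin{align}
\psi(\mathbf{s})=\prod_{i<j}f_{ij}(s_i,s_j)
\label{jastrow}
\end{align}
of arbitrary complex pair factors. We view a pair factor $f(s,t)$ as a $2\times2$ matrix with row index $s$ and column index $t$.

\medskip
\noindent\textbf{Theorem.} \emph{Let $M=N(N-1)/2$. If no $f_{ij}$ has a zero column, then the wave function \eqref{jastrow} is exactly a RBM with $M$ hidden units, one for each pair of spins. Every Jastrow wave function is a limit of such RBM.}
\medskip

This contains the result of Ref.~\cite{Glasser2018}, Sec.~III\,A and Appendix~A. There the representation is exact when each pair factor has no zeros, or has zeros precisely on its diagonal, or precisely on its antidiagonal. None of these matrices has a zero column. In the other cases Ref.~\cite{Glasser2018} asserts approximation to arbitrary precision.

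\section{From pair factors to hidden units}
\label{sec:proof}

The whole proof is in the first two subsections. We call a function \emph{zero-free} if none of its values is zero.

\subsection{A sum of two zero-free products is a hidden unit}
\label{sec:unit}

Every function of $s=\pm1$ is affine, so a zero-free function of one spin has the form $e^{\alpha+\beta s}$. A product of such functions is therefore $e^{L}$ with $L$ affine in the spins. A sum of two such products is
\begin{align}
e^{L_+}+e^{L_-}=2\,e^{(L_++L_-)/2}\cosh\frac{L_+-L_-}{2},
\label{unit}
\end{align}
which is a RBM with one hidden unit.

\subsection{A generic basis turns a Jastrow state into a RBM}
\label{sec:basis}

Let $f$ have no zero column. Choose a basis $u_+,u_-$ of $\mathbb{C}^2$ avoiding the two coordinate axes and the lines spanned by the two columns of $f$. This is possible because at most four lines are forbidden. Expand each column in this basis:
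\begin{align}
f(s,t)=u_+(s)\,v_+(t)+u_-(s)\,v_-(t).
\label{expand}
\end{align}
The $u_\pm$ are zero-free because they avoid the axes. The $v_\pm$ are zero-free because $v_\pm(t)=0$ would make column $t$ parallel to $u_\mp$. By Eq.~\eqref{unit}, $f$ is a RBM with one hidden unit, and multiplying over all pairs proves the exact statement. For arbitrary pair factors, replace every zero entry by $\epsilon\neq0$ and let $\epsilon\to0$. This proves the theorem. \hfill$\square$

\subsection{Explicit weights}

The proof needs no formula for the parameters, but one is easily extracted. Take $u_h(s)=x^{hs}$, with $h=\pm1$ and $x>1$. The coefficients in Eq.~\eqref{expand} are then
\begin{align}
v_h(t)=\frac{x f(h,t)-x^{-1}f(-h,t)}{x^2-x^{-2}}.
\label{coeff}
\end{align}
Each nonzero column has a vanishing coefficient for at most one $x>1$. Any $x$ outside a finite set thus works for all pairs simultaneously. With any choice of logarithms, put
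\begin{align}
(c,a,b,w)=\frac14\sum_{h,t=\pm1}(1,\,t,\,h,\,ht)\,\ln v_h(t).
\end{align}
Then $v_h(t)=e^{c+at+bh+wht}$, and
\begin{align}
f(s,t)=2\,e^{c+at}\cosh(b+s\ln x+wt).
\label{explicit}
\end{align}

The solution of Ref.~\cite{Glasser2018} has no hidden bias, and this feature can be kept. If $f(-s,-t)=f(s,t)$, then $v_{-h}(-t)=v_h(t)$, and choosing equal logarithms for equal numbers gives $a=b=0$. Each factor treated exactly in Ref.~\cite{Glasser2018} is such a symmetric factor times $e^{\alpha s+\beta t}$, since $\alpha+\beta$ and $\alpha-\beta$ adjust the ratios along the two diagonals independently.

\subsection{Comparison with earlier proofs}

Reference~\cite{Glasser2018} changes variables, solves two successive sets of four quadratic equations, and gives separate solutions for diagonal and antidiagonal zeros. The decoration argument writes a zero-free factor as $e^{c+\alpha s+\beta t+Jst}$ and uses
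\begin{align}
e^{Jst}=e^{-J}\cosh\big(w(s+t)\big),\qquad \cosh 2w=e^{2J}.
\label{decoration}
\end{align}
For zero-free factors this is already short, and our saving is only that no trial form has to be guessed and no equation for $w$ solved. To reach the full theorem, however, Eq.~\eqref{decoration} must be supplemented by constructions for the two patterns of zeros, where $J$ does not exist. In Sec.~\ref{sec:basis} these cases never arise, because logarithms are taken after the change of basis has removed the zeros.

The same argument covers factors that neither of those constructions reaches. For example, the constraint forbidding two up spins is
\begin{align}
\begin{pmatrix}0&1\\1&1\end{pmatrix}
=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}
\begin{pmatrix}-1&1\\2&1\end{pmatrix},
\end{align}
which has the form \eqref{expand}. A hidden unit without bias cannot produce it, since the zeros of such a unit come in pairs $\pm(s,t)$.

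Finally, applied to one pair, the copying construction of Refs.~\cite{Clark2018,Pei2021} is Eq.~\eqref{expand} in the coordinate basis, or the limit $x\to\infty$ of Eq.~\eqref{explicit}. Moving the basis off the axes makes the weights finite at no cost in accuracy. It does not retain the sharing of one hidden unit among many pairs that gives those works their smaller count.

\subsection{RBM are SBS, and short-range RBM are EPS}

For completeness we recall the other two inclusions, with the argument of Ref.~\cite{Glasser2018} unchanged. It amounts to reading Eq.~\eqref{unit} from right to left. A SBS is a product of traces of matrix products, each matrix depending on one spin. Setting
\begin{align}
A_{kj}^{s}=\diag\big(e^{b_k/N+w_{kj}s},\,e^{-b_k/N-w_{kj}s}\big)
\end{align}
gives $2\cosh(b_k+\sum_jw_{kj}s_j)=\Tr\prod_jA_{kj}^{s_j}$. After the prefactors are absorbed into one string, Eq.~\eqref{rbm} is a SBS with $M$ strings of diagonal $2\times2$ matrices. An EPS is a product of arbitrary functions of local clusters of spins. If each hidden unit couples to one such cluster only, Eq.~\eqref{rbm} is already of this form.

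\section{Application to the Laughlin state}
\label{sec:laughlin}

Let $N$ be even and let $z_1,\ldots,z_N$ be distinct complex numbers. The lattice Laughlin state at filling $1/2$ considered in Ref.~\cite{Glasser2018} is
\begin{align}
\psi_{\rm L}(\mathbf{s})=\delta_{m,0}\prod_k\chi_k(s_k)\prod_{i<j}(z_i-z_j)^{s_is_j/2},
\label{laughlin}
\end{align}
where $m=\frac12\sum_js_j$, the $\chi_k$ are phases, and a branch of each $\ln(z_i-z_j)$ is fixed. The pair factors are zero-free and the phases are visible biases. By the theorem, $\psi_{\rm L}$ agrees in the sector $m=0$ with a RBM having $N(N-1)/2$ hidden units, and hence with a SBS. This is the consequence drawn in Ref.~\cite{Glasser2018}.

The factor $\delta_{m,0}$ can also be built into the network. Earlier constructions use $N/2$ additional binary hidden units~\cite{Clark2018}, or one additional unit with $N$ values~\cite{He2019}. We use a product of cosines with successively halved angles, familiar from projection algorithms for quantum computers~\cite{Stetcu2023}:
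\begin{align}
\delta_{m,0}=\prod_{r=1}^{\lfloor\log_2N\rfloor}\cos\frac{\pi m}{2^r}.
\label{projector}
\end{align}
For $m=0$ every factor equals $1$. Any other $m$ is an odd multiple of some $2^{r-1}\leq N/2$, and then the $r$th factor vanishes. Each cosine is a hidden unit with imaginary weights.

These units need not increase the total. Write $\psi_{\rm L}=\delta_{m,0}\,e^{Q}$, with $Q$ a polynomial of degree at most two in the spins. Substituting $s_N=-(s_1+\cdots+s_{N-1})$ in $Q$ does not change $\psi_{\rm L}$. Since $s_j^2=1$, what remains is an affine term and pair couplings among $N-1$ spins. Thus $\psi_{\rm L}$ is exactly a RBM on all $2^N$ configurations, with
\begin{align}
\frac{(N-1)(N-2)}{2}+\lfloor\log_2N\rfloor\leq\frac{N(N-1)}{2}
\end{align}
hidden units.

\section{Conclusion}

Jastrow wave functions are Restricted Boltzmann Machines because a $2\times2$ matrix is a sum of two products, and a generic basis keeps the entries of these products away from zero. This proves the theorem of Glasser \emph{et al.} with finite weights and the same number of hidden units, and it treats hard two-spin constraints on the same footing as ordinary couplings.

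\appendix*
\section{All Jastrow wave functions of three or more spins are exact RBM}

The theorem leaves a limit to be taken when some pair factor has a zero column. We show that for $N\geq3$ this can always be avoided, still with $N(N-1)/2$ hidden units. This goes beyond Ref.~\cite{Glasser2018} and is not used above.

Call spin $j$ \emph{frozen} if it takes the same value $\sigma_j$ in every configuration with $\psi(\mathbf{s})\neq0$, and let $k$ be the number of frozen spins. Let $\bar{\mathbf{s}}$ be $\mathbf{s}$ with each frozen spin reset to $\sigma_j$. Then
\begin{align}
\psi(\mathbf{s})=\prod_{j\ \mathrm{frozen}}\Big(\frac12+\frac{\sigma_js_j}{2}\Big)\prod_{i<j}f_{ij}(\bar s_i,\bar s_j).
\end{align}
Each factor in the first product is a sum of two zero-free functions of one spin, so it is one hidden unit by Sec.~\ref{sec:unit}.

For the second product, note that a spin which is not frozen takes both values on the support of $\psi$. A factor with two frozen spins is therefore a nonzero constant, and a factor with one frozen spin is a zero-free function of the other. Both kinds are absorbed into $C$ and the visible biases. A factor with no frozen spin has no zero column, so it is one hidden unit by Sec.~\ref{sec:basis}. The total number of hidden units is
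\begin{align}
k+\binom{N-k}{2}=\binom N2-\frac{k(2N-k-3)}{2}.
\end{align}
This is at most $\binom N2$ unless $N=k=2$, and units with zero weights and bias make up any difference.

The exception is real. For $N=k=2$ the matrix $f_{12}$ has exactly one nonzero entry. A RBM with one hidden unit has the form \eqref{expand} with $u_\pm$ and $v_\pm$ zero-free. If one of its columns vanishes, then $u_-$ is proportional to $u_+$. The other column is then a multiple of $u_+$, and cannot have exactly one nonzero entry. Up to normalization, the four basis states of two spins are thus the only Jastrow wave functions that are not exact RBM with $N(N-1)/2$ hidden units.

\end{document}
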